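# A Determinant-Free Regret Analysis for Contextual Combinatorial Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual combinatorial bandits in which the available base arms change over time and their mean outcomes are drawn from a Gaussian process (GP). Nika, Elahi and Tekin proved that their algorithm O'CLOK-UCB has regret at most $\sqrt{8B^2(\lambda^*(K)+\sigma^2)K\beta_TT\gamma}$ with high probability. Here $\gamma$ is the maximum information gain of a feasible sequence of actions, and $\lambda^*(K)$ is the largest posterior covariance eigenvalue of a selected action. We give a simpler proof, with the same constants. The central step of the original proof computes the information gain as a sum of log-determinants and estimates it one eigenvalue at a time. We avoid this computation by evaluating the learner's predictive density at the noise alone. Jensen's inequality and the expansion of a square then give the required bound.

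## 1 Introduction

In a multi-armed bandit problem, a learner must collect reward while finding out which actions are rewarding. In contextual problems, each arm comes with side information. In combinatorial problems with semi-bandit feedback, the learner plays several base arms together and sees an outcome for each. The contextual combinatorial bandit with changing action sets (C3-MAB) has both features, and also lets the available arms vary between rounds.

Nika, Elahi and Tekin (2025) model the mean outcomes in this problem by a GP and analyze an upper confidence bound (UCB) algorithm. Optimism quickly bounds its regret by a sum of posterior standard deviations. The difficulty is to compare that sum with the information gain. Arms played in one round are correlated, and the posterior is updated only when the round ends. The one-observation-per-round formula of Srinivas et al. (2012) therefore does not apply directly.

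This paper shows that the comparison needs no closed form for the information gain. The learner's prediction error in a round is the sum of an estimation error $\xi$ and independent noise $\eta$. If $q$ is the density of this sum, the information gained is at least
$$\mathbb E\log \frac{q(\eta)}{q(\xi+\eta)}.$$
The same density appears above and below, so its normalizing constant cancels. What remains is the expectation of a quadratic form in $\xi$, which controls the posterior variances.

### 1.1 Our contributions

- We prove Theorem 1 of Nika et al. (2025) with the same algorithm, confidence parameter, constant and notion of information gain. We use none of their lemmas without proof.
- Our proof of the key lemma needs no Gaussian entropy formula, no determinant, and no identity linking eigenvalues to determinants or traces. Its only matrix inequality is $y^\top A^{-1}y\ge\|y\|^2/\lambda_{\max}(A)$ for positive definite $A$.
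- We record two by-products. The oracle may be randomized, and $\lambda^*(K)$ can be moved into an additive term of the bound.

### 1.2 Related work

The outer structure of the analysis is standard, and we keep it. It consists of a union bound, optimism and the Cauchy–Schwarz inequality, as in Srinivas et al. (2012). Approximation oracles are treated as in Chen et al. (2013).

The closest work is Nika et al. (2025), whose proof is the simplest earlier one that we know. Elahi et al. (2023) obtain a bound of the same form under group constraints. Sandberg et al. (2025) adapt the information lemma of Nika et al. to bound the Bayesian regret. Table 1 compares the original proof of that lemma with ours.

Another approach to batches bounds the ratio between the variance at the start of a batch and the sequentially updated variance. It then applies the sequential information bound (Desautels et al., 2014; Flynn et al., 2026). Takemura et al. (2021) and Takeno and Iwazaki (2026) count the observations with large variance, and so make the cost of batching additive in linear and kernel models respectively. Corollary 1 below is an analogue of their results.

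Our tool is Gibbs' inequality, the nonnegativity of relative entropy. Using it in place of matrix calculations is a classical idea (Cover and Thomas, 1988). So is bounding a mutual information by substituting an auxiliary channel density (Arnold et al., 2006). Russo and Van Roy (2016) and Jeon and Van Roy (2024) bound information from below by squared prediction errors. Their sub-Gaussian argument could also be used here, but it needs a variational formula, a moment generating function bound and an optimization. Our contribution is the particular substitution in the proof of Lemma 1, which needs none of these.

**Table 1.** *Steps used to bound the posterior variances by the information gain.*

| Step | Nika et al. (2025) | This paper |
|---|---|---|
| Split into rounds | Chain rule for entropy | Product rule for densities |
| Evaluate the entropies | Gaussian entropy formula, determinant identities | Not needed |
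| Pass to eigenvalues | Determinant as a product of eigenvalues | Not needed |
| Bound from below | $\log x\ge 1-1/x$ for each eigenvalue | Jensen's inequality, then expand a square |
| Introduce $\lambda^*(K)$ | Bound each eigenvalue | Bound a quadratic form |
| Return to variances | Trace as a sum of eigenvalues | Not needed |

Section 2 fixes the model, Section 3 recalls the algorithm, Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem formulation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm and $\mathbf I$ is an identity matrix. Functions of a context act on tuples coordinatewise. Sums over a tuple count repeated entries with multiplicity.

### 2.1 Base arms, super arms and rewards

A base arm with context $x\in\mathcal X$ yields the outcome $r(x)=f(x)+\eta$. The noise variables are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of each other and of $f$. A super arm is a set of at most $K$ base arms. If its tuple of contexts is $z$, its expected reward is $u(f(z))$. The known function $u$ satisfies the following for all real vectors $a,b$ indexed by a feasible super arm.

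**Assumption 1** (Monotonicity). If $a\le b$ coordinatewise, then $u(a)\le u(b)$.

**Assumption 2** (Lipschitz continuity). For a fixed $B>0$, we have $|u(a)-u(b)|\le B\sum_j|a_j-b_j|$.

### 2.2 The optimization and learning problems

In round $t$ there are $M_t\le M$ base arms, with context set $\mathcal X_t$, and a family $\mathcal S_t$ of feasible super arms. These form an arbitrary fixed sequence. Write $x_{t,S}$ for the tuple of contexts of $S\in\mathcal S_t$.

The learner has an $\alpha$-approximation oracle, where $0<\alpha\le1$. Given $\theta\in\mathbb R^{M_t}$, it returns $S\in\mathcal S_t$ with
$$u(\theta_S)\ge\alpha\max_{S'\in\mathcal S_t}u(\theta_{S'}).$$
The oracle may use internal randomness that is independent of $f$ and the noise.

The learner plays $S_t\in\mathcal S_t$ and observes $r(z_t)$, where $z_t=x_{t,S_t}$. Its regret is
$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\operatorname{opt}(f_t)-u(f(z_t))\big),\qquad \operatorname{opt}(f_t)=\max_{S\in\mathcal S_t}u(f(x_{t,S})).$$

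### 2.3 The GP model for base arm outcomes

The function $f$ is drawn from a GP with known mean $\mu$ and kernel $k$, where $k(x,x)\le1$. Let $w=(z_1,\dots,z_{t-1})$. Given the history before round $t$, the function $f$ is a GP with mean and covariance
$$
\begin{aligned}
\mu_{t-1}(x)&=\mu(x)+k(x,w)\big(k(w,w)+\sigma^2\mathbf I\big)^{-1}\big(r(w)-\mu(w)\big),\\
k_{t-1}(x,x')&=k(x,x')-k(x,w)\big(k(w,w)+\sigma^2\mathbf I\big)^{-1}k(w,x').
\end{aligned}\tag{1}
$$
These standard formulas hold for both fixed and adaptively chosen contexts. Indeed, given the history, the selection probabilities do not depend on $f$, so they cancel in Bayes' rule.

Put
$$\sigma_{t-1}^2(x)=k_{t-1}(x,x),\qquad \Sigma_t=k_{t-1}(z_t,z_t),\qquad \lambda_t=\lambda_{\max}(\Sigma_t),\qquad \lambda^*(K)=\max_{t\le T}\lambda_t.$$
This is the $\lambda^*(K)$ used in the proof of Nika et al. Using prior covariances instead would only increase it. By (1), all four quantities are functions of the selected contexts alone.

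### 2.4 Information gain

Call $z_{[T]}=(z_1,\dots,z_T)$ *feasible* if each $z_t$ equals $x_{t,S}$ for some $S\in\mathcal S_t$. The information gain of a fixed, nonrandom sequence is
$$I(z_{[T]})=H\big(r(z_{[T]})\big)-H\big(r(z_{[T]})\mid f(z_{[T]})\big)=\mathbb E\log\frac{p\big(r(z_{[T]})\mid f(z_{[T]})\big)}{p\big(r(z_{[T]})\big)},\tag{2}$$
where $H$ is differential entropy and $p$ denotes a density. We write
$$\gamma=\gamma_{KT}(\mathcal X_{\overline T})=\max_{z_{[T]}\text{ feasible}}I(z_{[T]})$$
for the maximum information gain of Nika et al.

## 3 The learning algorithm

Fix $\delta\in(0,1)$ and let $\beta_t=2\log\big(M\pi^2t^2/(3\delta)\big)$. In round $t$, O'CLOK-UCB takes three steps.

1. It gives each available context $x$ the index $i_t(x)=\mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)$.
2. It passes the indices to the oracle and plays the returned super arm $S_t$.
3. It observes $r(z_t)$ and updates the posterior by (1).

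## 4 Regret bounds

The main result is the following.

**Theorem 1** (Nika, Elahi and Tekin). *Let $\delta\in(0,1)$ and $T\in\mathbb N$. With probability at least $1-\delta$, O'CLOK-UCB satisfies*
$$R_\alpha(T)\le\sqrt{C(K)\,K\,\beta_T\,T\,\gamma_{KT}(\mathcal X_{\overline T})},\qquad C(K)=8B^2\big(\lambda^*(K)+\sigma^2\big).$$

The theorem rests on the next inequality, whose proof is the new part of this paper.

**Lemma 1.** *Every fixed feasible sequence $z_{[T]}$ satisfies*
$$\sum_{t=1}^T\sum_{x\in z_t}\frac{\sigma_{t-1}^2(x)}{\lambda_t+\sigma^2}\le 2I(z_{[T]})\le2\gamma.$$

**Remark 1.** The sequence played by the algorithm is random even when the oracle is deterministic, because it depends on earlier outcomes. We never take the information gain of that random experiment. The left side of Lemma 1 is a function of the contexts alone, and it is at most $2\gamma$ at every feasible sequence. It is therefore at most $2\gamma$ at the sequence played. Petriconi et al. (2026) use fixed designs in the same way.

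Keeping each $\lambda_t$ separate also gives the following bound.

**Corollary 1.** *With probability at least $1-\delta$,*
$$R_\alpha(T)\le B\sigma\sqrt{8K\beta_TT\gamma}+4B\gamma\sqrt{K\beta_T\big(\lambda^*(K)+\sigma^2\big)}.$$

Since $\lambda^*(K)\le K$, the second term is of lower order when $K$ and $\sigma$ are fixed and $\gamma=o(T)$. The corollary is not needed for Theorem 1, and it could also be extracted from the original calculation.

## 5 Conclusion

We proved the regret bound for O'CLOK-UCB without evaluating the information gain. One substitution of densities replaces the entropy, determinant and eigenvalue calculations. It works in the same way whether a round contains one arm or many correlated arms.

The substitution costs nothing in the constant. The relative entropy that it discards is exactly the slack in the eigenvalue inequalities $\log x\ge1-1/x$ of the original proof. The simplification is that only the sign of this quantity is needed, so it never has to be computed. We do not address whether the dependence on $K$ is optimal.

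## Appendix A: Missing proofs

We begin with the standard optimism argument.

**Lemma 2.** *With probability at least $1-\delta$,*
$$R_\alpha(T)\le2B\sqrt{\beta_T}\sum_{t=1}^T\sum_{x\in z_t}\sigma_{t-1}(x).$$

*Proof.* Given the history before round $t$, we have $f(x)\sim\mathcal N(\mu_{t-1}(x),\sigma^2_{t-1}(x))$. Hence $|f(x)-\mu_{t-1}(x)|>\sqrt{\beta_t}\,\sigma_{t-1}(x)$ has probability at most $2e^{-\beta_t/2}$. Since $\sum_{t\ge1}2Me^{-\beta_t/2}=\delta$, with probability at least $1-\delta$,
$$0\le i_t(x)-f(x)\le2\sqrt{\beta_t}\,\sigma_{t-1}(x)\qquad\text{for all }t\ge1,\ x\in\mathcal X_t.$$
On this event,
$$\alpha\operatorname{opt}(f_t)\le\alpha\max_{S\in\mathcal S_t}u(i_t(x_{t,S}))\le u(i_t(z_t))\le u(f(z_t))+2B\sqrt{\beta_t}\sum_{x\in z_t}\sigma_{t-1}(x),$$
where the three steps use Assumption 1, the oracle guarantee and Assumption 2. Sum over $t\le T$ and use $\beta_t\le\beta_T$. ∎

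Next comes the information inequality.

*Proof of Lemma 1.* Let $\xi_t=f(z_t)-\mu_{t-1}(z_t)$. Let $\eta_t$ be the noise vector of round $t$, with density $\varphi_t$. Given the earlier outcomes, the prediction error $r(z_t)-\mu_{t-1}(z_t)=\xi_t+\eta_t$ is $\mathcal N(0,\Sigma_t+\sigma^2\mathbf I)$. Its density is $q_t\propto e^{-Q_t/2}$, where
$$Q_t(y)=y^\top(\Sigma_t+\sigma^2\mathbf I)^{-1}y\ \ge\ \frac{\|y\|^2}{\lambda_t+\sigma^2}.\tag{3}$$
The functions $q_t$ and $Q_t$ are nonrandom because the sequence is fixed. At the observed outcomes, the joint density is $\prod_tq_t(\xi_t+\eta_t)$, and the density given $f(z_{[T]})$ is $\prod_t\varphi_t(\eta_t)$. Thus (2) gives
$$I(z_{[T]})=\sum_{t=1}^T\mathbb E\log\frac{\varphi_t(\eta_t)}{q_t(\xi_t+\eta_t)}\ \overset{(a)}{\ge}\ \sum_{t=1}^T\mathbb E\log\frac{q_t(\eta_t)}{q_t(\xi_t+\eta_t)}\ \overset{(b)}{=}\ \frac12\sum_{t=1}^T\mathbb E\,Q_t(\xi_t).$$
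Every logarithm here is a quadratic polynomial in Gaussian variables, so it is integrable. Step (a) is Jensen's inequality:
$$\mathbb E\log\frac{q_t(\eta_t)}{\varphi_t(\eta_t)}\le\log\int q_t=0.$$
For (b), expand $Q_t(\xi_t+\eta_t)-Q_t(\eta_t)$. The cross term has mean zero, since $\eta_t$ is centered and independent of $\xi_t$.

The lemma now follows from (3), the identity $\mathbb E\|\xi_t\|^2=\sum_{x\in z_t}\sigma^2_{t-1}(x)$ and the definition of $\gamma$. ∎

The two lemmas give the main result.

*Proof of Theorem 1.* On the event of Lemma 2,
$$
\begin{aligned}
R_\alpha(T)&\le2B\sqrt{\beta_T}\,\Bigg(\sum_{t=1}^T\sum_{x\in z_t}\frac{\sigma^2_{t-1}(x)}{\lambda_t+\sigma^2}\Bigg)^{1/2}\Bigg(\sum_{t=1}^T|S_t|(\lambda_t+\sigma^2)\Bigg)^{1/2}\\
&\le\Bigg(8B^2K\beta_T\,\gamma\sum_{t=1}^T(\lambda_t+\sigma^2)\Bigg)^{1/2}.
\end{aligned}\tag{4}
$$
The first line is Cauchy–Schwarz. The second uses $|S_t|\le K$ and Lemma 1, which applies to the sequence played by Remark 1. Bounding each $\lambda_t$ by $\lambda^*(K)$ proves the theorem. ∎

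It remains to prove the corollary.

*Proof of Corollary 1.* Since $\Sigma_t$ is positive semidefinite, $\lambda_t\le\sum_{x\in z_t}\sigma^2_{t-1}(x)$. Lemma 1 then gives $\sum_{t\le T}\lambda_t\le2(\lambda^*(K)+\sigma^2)\gamma$. Insert this into (4) and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎
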